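# On the linesearch tolerances that make a spectral residual algorithm solve strictly monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral residual algorithm SRAND2 lets the residual norm grow by a factor $1+\eta_k$, where the tolerances $\eta_k$ are only required to be summable. We show that their decay decides whether strictly monotone systems are solved. With the usual spectral coefficients and $\eta_k=c(k+1)^{-p}$, $p>1$, SRAND2 solves all analytic, norm-coercive, strictly monotone systems if and only if $p\le2$. Geometric tolerances fail on a scalar cubic. The variant that searches only along the negative residual solves all solvable strictly monotone systems with Hölder exponent $\nu>1/2$ if and only if $\sum_k\sqrt{\eta_k}=\infty$. For $\nu<1/2$ the condition $\sum_k\eta_k^{(1-\nu)/(2\nu)}=\infty$ suffices, and it is sharp for nonincreasing tolerances and the customary linesearch parameters.

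**Keywords** Monotone systems of equations · Spectral residual methods · Approximate norm descent · Global convergence

## 1 Introduction

This work concerns the derivative-free algorithm SRAND2 of Papini, Porcelli and Sgattoni [12], applied to a system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and strictly monotone, that is, $\langle F(x)-F(y),x-y\rangle>0$ for $x\ne y$. The algorithm moves along $\pm F(x_k)$ and enforces the approximate norm descent property $\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|$ of [9].

If $F$ has a continuous Jacobian $J$, every limit point of the iterates satisfies

$$F(x^*)^TJ(x^*)F(x^*)=0,\tag{2}$$

and so it solves (1) when $J(x^*)$ is definite [12, Theorem 3, Corollary 1]. A comment after that corollary counts strictly monotone systems among these cases. However, strict monotonicity only makes $J$ semidefinite: $F(x)=1+x^3$ satisfies (2) at the origin. We therefore ask: *for which tolerances does SRAND2 solve strictly monotone systems?*

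It turns out that the tolerances must not decay too fast.

- If $\sum_k\sqrt{\eta_k}<\infty$, SRAND2 fails on a smooth scalar equation, whatever the spectral coefficients. For the geometric tolerances used in [12], the equation can be $1+\varepsilon x^3=0$ (Theorem 3).
- If the increments of $\eta_k^{-1/2}$ are bounded above, SRAND2 with any of the three coefficient rules of [12] solves every analytic, norm-coercive, strictly monotone system (Theorem 2).
- Unlike (2), this result depends on the rule. With step halving and sufficiently wide safeguards, suitable positive coefficients defeat every tolerance sequence on one cubic system in the plane (Theorem 4).
- If the direction $+F(x_k)$ is discarded, all positive coefficients are allowed and no derivatives are needed. For Hölder exponents $\nu>1/2$ the exact condition is $\sum_k\sqrt{\eta_k}=\infty$. For $\nu<1/2$ it is $\sum_k\eta_k^{(1-\nu)/(2\nu)}=\infty$, where necessity is proved for nonincreasing tolerances and the customary parameters (Theorems 1, 3 and 5). At $\nu=1/2$ a logarithmic gap remains.

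To our knowledge, earlier analyses of these linesearches put no lower bound on the tolerances beyond positivity. Condition (2) goes back to [8], and further results under assumptions on $J$ are in [10, 11]. The complexity bounds of [5] assume a Lipschitz Jacobian, and treat either approximate stationarity or strongly monotone systems. In [2], random directions give stationary points of $\|F\|^2$, which does not exclude the origin in the example above. A linesearch along $-F(x_k)$ alone was proposed for monotone systems in [7]. Projection methods [6, 13] solve general continuous monotone systems, but they add a hyperplane projection to each iteration and do not enforce approximate norm descent.

Two of our tools are borrowed. The passage from nonsummable, square summable steps to convergence is classical, see e.g. [1]. The identity in Lemma 2 is the one behind the transportation formula of [3]. For non-Lipschitz monotone systems arising from differential equations, see [4].

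Section 2 recalls the algorithm. Section 3 proves the convergence results and Sect. 4 gives the counterexamples. Section 5 lists what remains open.

**Notations** Norms are Euclidean and $F_k=F(x_k)$. A map is *$\nu$-Hölder*, $0<\nu\le1$, if it is Hölder continuous with exponent $\nu$ on every bounded set. It is *norm-coercive* if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Positive constants independent of the iteration and backtracking indices are denoted by $C$ or $c$. All systems are assumed to have a solution.

## 2 The SRAND2 algorithm and its forward variant

Fix $\alpha,\sigma\in(0,1)$, safeguards $0<\beta_{\min}<\beta_{\max}$, and tolerances with

$$\eta_k>0,\qquad \sum_{k\ge0}\eta_k\le\eta<\infty.\tag{3}$$

A trial point $x=x_k\pm\lambda\beta_kF_k$ is tested by the conditions

$$\|F(x)\|\le(1-\alpha(1+\lambda^2))\|F_k\|,\tag{4}$$

$$\|F(x)\|\le(1+\eta_k-\alpha\lambda^2)\|F_k\|.\tag{5}$$

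> **Algorithm 2.1: SRAND2** [12]
>
> Given $x_0$, for $k=0,1,\dots$, while $F_k\ne0$:
>
> 1. Choose $\beta_k$ with $|\beta_k|\in[\beta_{\min},\beta_{\max}]$, and $\beta_0>0$.
> 2. For $\lambda=1,\sigma,\sigma^2,\dots$, let $x^\pm=x_k\pm\lambda\beta_kF_k$. Test in turn (4) at $x^-$, (4) at $x^+$, (5) at $x^-$, and (5) at $x^+$.
> 3. At the first success, take the tested point as $x_{k+1}$ and set $\lambda_k=\lambda$.

With $p_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$, the spectral coefficients are

$$\beta_{k,1}=\frac{p_{k-1}^Tp_{k-1}}{p_{k-1}^Ty_{k-1}},\qquad \beta_{k,2}=\frac{p_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}.$$

Both are positive when $F$ is strictly monotone. We speak of a *spectral rule* if each $\beta_k$, $k\ge1$, is the projection of one of them onto $[\beta_{\min},\beta_{\max}]$. This covers the rules BB1, BB2 and ALT of [12].

For $\beta_k>0$ we call $x^-$ the *forward* trial and $x^+$ the *reversed* trial. If $F$ is monotone and $t>0$, then

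$$\langle F_k,F(x_k-tF_k)-F_k\rangle\le0\le\langle F_k,F(x_k+tF_k)-F_k\rangle.\tag{6}$$

Hence a reversed trial never reduces $\|F\|$ and never satisfies (4). Since (4) implies (5), Step 2 then amounts to testing (5), first at $x^-$ and then at $x^+$.

We denote by **SRAND2-F** the variant with $\beta_k\in[\beta_{\min},\beta_{\max}]$ and no reversed trials. Both linesearches terminate because $F$ is continuous and $\eta_k>0$. In the convergence proofs we assume that the run is infinite, since otherwise it ends at a solution.

## 3 Global convergence analysis

We first recall what follows from (5) alone.

**Lemma 1** *For both algorithms, $\{\|F_k\|\}$ converges, $\|F_k\|\le e^\eta\|F_0\|$, and $\sum_k\lambda_k^2\|F_k\|<\infty$.*

*Proof* As in [12, Theorem 1], the first two claims hold because $\|F_k\|/\prod_{i<k}(1+\eta_i)$ is nonincreasing. For the third, sum the inequalities $\alpha\lambda_k^2\|F_k\|\le\|F_k\|-\|F_{k+1}\|+\eta_k\|F_k\|$. □

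Next we bound $\lambda_k$ from below in terms of $\eta_k$. The last rejected trial alone gives $\eta_k\le C\lambda_k^{2\nu}$, which is not sharp for $\nu<1$. We use all the rejected trials, linked by the following estimate.

**Lemma 2** *Let $F$ be monotone and $\nu$-Hölder, and let $R>0$. There is $C$ such that, for $\|x\|,\|y\|\le R$, the vector $e=(1-\sigma)F(x)+\sigma F(y)-F((1-\sigma)x+\sigma y)$ satisfies*

$$\|e\|^{1+1/\nu}\le C\langle F(y)-F(x),y-x\rangle.$$

*Proof* Assume $e\neq0$, and let $H$ be a Hölder constant on the ball of radius $2R$. Put
$$\bar x=(1-\sigma)x+\sigma y,\qquad r=(\|e\|/2H)^{1/\nu},\qquad u=\bar x+re/\|e\|.$$
Since $\|e\|\le H(2R)^\nu$, we have $r\le R$. By monotonicity,

$$\begin{aligned}0&\le(1-\sigma)\langle F(x)-F(u),x-u\rangle+\sigma\langle F(y)-F(u),y-u\rangle\\&=\sigma(1-\sigma)\langle F(y)-F(x),y-x\rangle-\langle e+F(\bar x)-F(u),u-\bar x\rangle.\end{aligned}$$

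The last scalar product is at least $r(\|e\|-Hr^\nu)=r\|e\|/2$, and the claim follows. □

**Lemma 3** *Let $F$ be monotone and $\nu$-Hölder. Suppose that either algorithm, with positive $\beta_k$, generates a bounded sequence with $\inf_k\|F_k\|>0$. Then*

$$\sqrt{\eta_k}\le C\cdot\begin{cases}\lambda_k&\text{if }\nu>1/2,\\ \lambda_k(1+|\log\lambda_k|)^3&\text{if }\nu=1/2,\\ \lambda_k^{\nu/(1-\nu)}&\text{if }\nu<1/2.\end{cases}$$

*Proof* We may assume $\nu<1$, since a $1$-Hölder map is $3/4$-Hölder. Let $\lambda_k=\sigma^m$. The case $m=0$ follows from $\eta_k\le\eta$, so let $m\ge1$. Put

$$\Delta_j=F(x_k-\sigma^j\beta_kF_k)-F_k,\qquad D_j=1+\sigma^{-j}\|\Delta_j\|.$$

All trial points lie in a fixed ball, so $D_0\le C$. For $j<m$ the forward trial violates (5). Squaring gives

$$-2\langle F_k,\Delta_j\rangle+2\eta_k\|F_k\|^2\le\|\Delta_j\|^2+2\alpha\sigma^{2j}\|F_k\|^2\le C\sigma^{2j}D_j^2.\tag{7}$$

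By (6), both terms on the left are nonnegative.

Apply Lemma 2 to $x=x_k$ and $y=x_k-\sigma^j\beta_kF_k$. Here $e=\sigma\Delta_j-\Delta_{j+1}$, and (7) gives $\langle F(y)-F(x),y-x\rangle\le C\sigma^{3j}D_j^2$. With $q=\nu/(1+\nu)$ we obtain

$$D_{j+1}\le D_j+C\sigma^{(3q-1)j}D_j^{2q}.$$

Since $D\mapsto D^{1-2q}$ is increasing and concave, $D_{j+1}^{1-2q}\le D_j^{1-2q}+C\sigma^{(3q-1)j}$. Summation yields

$$D_{m-1}^{(1-\nu)/(1+\nu)}\le C\sum_{j<m}\sigma^{j(2\nu-1)/(1+\nu)}.$$

In the three cases, $D_{m-1}$ is therefore at most $C$, $Cm^3$ and $C\lambda_k^{(2\nu-1)/(1-\nu)}$, respectively. Finally, (7) with $j=m-1$ gives $\sqrt{\eta_k}\le C\lambda_kD_{m-1}$. □

We can now treat the forward variant. Condition (8) below holds for strictly monotone maps, for gradients of convex functions and for cocoercive maps.

**Theorem 1** *Let $F$ be monotone and $\nu$-Hölder, with a zero $z$ such that*

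$$\langle F(x),x-z\rangle>0\quad\text{whenever }F(x)\ne0.\tag{8}$$

*Assume one of the following:*

- *(i) $\nu>1/2$ and $\sum_k\sqrt{\eta_k}=\infty$;*
- *(ii) $\nu=1/2$ and $\sum_k\sqrt{\eta_k}/\log^3(k+2)=\infty$;*
- *(iii) $\nu<1/2$ and $\sum_k\eta_k^{(1-\nu)/(2\nu)}=\infty$.*

*Then SRAND2-F converges to a solution of (1), for every $x_0$ and every choice of $\beta_k\in[\beta_{\min},\beta_{\max}]$.*

*Proof* Let $t_k=\lambda_k\beta_k$. For every zero $z'$ of $F$,

$$\|x_{k+1}-z'\|^2=\|x_k-z'\|^2-2t_k\langle F_k,x_k-z'\rangle+t_k^2\|F_k\|^2.$$

The scalar product is nonnegative, and the last term is summable by Lemma 1. Hence $\|x_k-z'\|$ converges, $\{x_k\}$ is bounded, and

$$\sum_k\lambda_k\langle F_k,x_k-z\rangle<\infty.$$

Suppose that $\lim_k\|F_k\|>0$. By (8) and compactness, $\langle F_k,x_k-z\rangle$ is bounded away from zero. Thus $\sum_k\lambda_k<\infty$, which by Lemma 3 contradicts (i) or (iii). If $\nu=1/2$, separate the cases $\lambda_k\le(k+2)^{-2}$ and $\lambda_k>(k+2)^{-2}$ in Lemma 3 to get

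$$\sqrt{\eta_k}\le C(k+2)^{-3/2}+C\lambda_k\log^3(k+2).$$

This contradicts (ii).

Therefore $F_k\to0$, and any limit point $z'$ is a zero. Since $\|x_k-z'\|$ converges, $x_k\to z'$. □

**Remark 1** Let $F$ be cocoercive, that is, $L\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2$ for some $L>0$. Then Theorem 1(i) also holds for SRAND2 with any positive $\beta_k$. Indeed, a forward trial with $\lambda\beta_k\le2/L$ does not increase $\|F\|$. A reversed step thus requires both $\alpha\lambda_k^2\le\eta_k$ and $\lambda_k\beta_k>2/L$, which happens only finitely often.

In general, reversed steps can undo the progress of forward steps. For spectral rules we show that they occur only when $\eta_k$ is close to one of two geometric progressions. Slowly varying tolerances avoid these values for long stretches.

**Theorem 2** *Let $F$ be real analytic, strictly monotone and norm-coercive, with zero $z$. Assume that*

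$$\eta_{k+1}^{-1/2}-\eta_k^{-1/2}\le M\quad\text{for some }M>0\text{ and all }k.\tag{9}$$

*Then SRAND2 with any spectral rule converges to $z$ from every $x_0$.*

*Proof* The iterates are bounded by Lemma 1, so it suffices to show that $F_k\to0$. Suppose that $\lim_k\|F_k\|>0$. Write $x_{k+1}=x_k-t_kF_k$, so that $t_k<0$ exactly at reversed steps. Lemmas 1 and 3 give

$$\sum_kt_k^2<\infty,\qquad |t_k|\ge c\sqrt{\eta_k}.\tag{10}$$

Let $G(x)=F(x)^TJ(x)F(x)$ and $V(x)=\|x-z\|^2$.

*Step 1: reversed steps.* At a reversed step put $t=|t_k|$, $a=\eta_k-\alpha\lambda_k^2$ and

$$\Delta_\pm=F(x_k\pm tF_k)-F_k=\pm tJ(x_k)F_k+O(t^2).$$

The reversed trial satisfies (5) and the forward trial does not. By (6), $a\ge0$ and

$$\|\Delta_+\|^2\le2\langle F_k,\Delta_+\rangle+\|\Delta_+\|^2\le(2a+a^2)\|F_k\|^2<\|\Delta_-\|^2.$$

It follows that $tG(x_k)=O(t^2)$ and $2a\|F_k\|^2=t^2\|J(x_k)F_k\|^2+O(t^3)$. Hence, along reversed steps,

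$$G(x_k)=o(1),\qquad \frac{\eta_k}{\lambda_k^2}=\alpha+\frac{\beta_k^2\|J(x_k)F_k\|^2}{2\|F_k\|^2}+o(1).\tag{11}$$

*Step 2: the sequence $\{x_k\}$ and the series $\sum_kt_k$ converge.* Let $x^*$ minimize $V$ over the limit points, and note that $F(x^*)\ne0$. Consider the solution of $\dot x=-F(x)$ through $x^*$. Along it,
$$\dot V=-2\langle F(x),x-z\rangle<0,\qquad \tfrac{d}{ds}\|F(x)\|^2=-2G(x).$$
In particular it is bounded, and hence defined, for all positive times. If $G$ vanished identically along it, $\|F\|$ would be constant and $\dot V$ would stay below a negative constant, which is impossible. By analyticity, the zeros of $G$ along this solution are isolated.

Take flow-box coordinates $(s,w)\in\mathbb R\times\mathbb R^{n-1}$ centred at $x^*$, in which $-F$ becomes $\partial/\partial s$. For $x_k$ near $x^*$ and $k$ large,

$$s_{k+1}=s_k+t_k+O(t_k^2),\qquad w_{k+1}=w_k+O(t_k^2).\tag{12}$$

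For every small $\varepsilon>0$ we have $G(-\varepsilon,0)\ne0$ and $V(\varepsilon,0)<V(x^*)$. Choose $\rho\in(0,\varepsilon)$ so that the box $Q=\{|s|\le\varepsilon,\ \|w\|\le\rho\}$ has $G\ne0$ on its face $s=-\varepsilon$, and $V<V(x^*)$ on its face $s=\varepsilon$.

There are arbitrarily large $k$ with $x_k\in Q$ and $\|w_k\|\le\rho/2$. Consider the first exit from $Q$ after such an index.

- It cannot occur through $\|w\|=\rho$, by (10) and (12).
- It cannot occur through $s=-\varepsilon$. This would need a reversed step from a point where $|G|$ is bounded away from zero, contrary to (11).
- It can occur through $s=\varepsilon$ only finitely often, by the choice of $x^*$.

So the iterates eventually stay in $Q$. As $\varepsilon$ is arbitrarily small, $x_k\to x^*$. By (10) and (12), $\sum_kt_k$ converges.

*Step 3: long runs of forward steps.* Condition (9) implies $\sum_k\sqrt{\eta_k}=\infty$. By (10) and Step 2, there are infinitely many reversed steps, and so $G(x^*)=0$.

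Let $v=J(x^*)F(x^*)$. Then $y_{k-1}=-t_{k-1}(v+o(1))$ and $0<p_{k-1}^Ty_{k-1}=o(t_{k-1}^2)$. If $v\ne0$, this gives $\beta_{k,1}\to\infty$ and $\beta_{k,2}\to0$, so eventually $\beta_k\in\{\beta_{\min},\beta_{\max}\}$. If $v=0$, the term containing $\beta_k$ in (11) tends to zero. In either case, along reversed steps, $\eta_k/\lambda_k^2$ accumulates only at two positive numbers $c_1,c_2$, possibly equal.

Put $u_k=-\log\eta_k$ and $\ell=|\log\sigma|$. Since $\lambda_k$ is a power of $\sigma$, the distance from $u_k$ to the set

$$\{-\log c_1,-\log c_2\}+2\ell\,\mathbb Z$$

tends to zero along reversed steps. This set has a gap of length at least $\ell$ in every period. Hence there are arbitrarily large $b$ such that every step with $u_k\in(b,b+\ell/3)$ is forward.

Now $u_k\to\infty$, and (9) gives $u_{k+1}-u_k\le2M\sqrt{\eta_k}$. For such a $b$, let $k$ be the last index with $u_k\le b$, and let $l$ be the first later index with $u_l\ge b+\ell/3$. Then

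$$\sum_{k<i<l}t_i\ge c\sum_{k<i<l}\sqrt{\eta_i}\ge c\Big(\frac{\ell}{6M}-\sqrt{\eta_k}\Big).$$

Letting $b\to\infty$ contradicts the convergence of $\sum_kt_k$. □

## 4 Counterexamples

We use flat functions of the following kind.

**Lemma 4** *Let $B_k>0$ decrease to zero, and let $\varepsilon,\varepsilon_k>0$. There is an even $g\in C^\infty(\mathbb R)$, nondecreasing on $[0,\infty)$ and vanishing exactly at $0$, with $g\le\varepsilon$, $|g'|\le\varepsilon$ and $g(B_k)\le\varepsilon_k$ for all $k$.*

*Proof* Take a smooth even $\chi$ that vanishes exactly on $[-1,1]$, is nondecreasing on $[0,\infty)$ and equals $1$ on $[2,\infty)$. Set $g(s)=\sum_ic_i\chi(s/B_i)$ with $c_i>0$. Then $g(B_k)\le\sum_{i>k}c_i$, and all requirements hold if the $c_i$ decrease fast enough. □

The first example shows that fast decay of the tolerances defeats every coefficient rule.

**Theorem 3** *Let $\sum_k\sqrt{\eta_k}<\infty$. There is a strictly increasing $F\in C^\infty(\mathbb R)$, with a zero and with bounded derivative, such that from an interval of starting points both algorithms give $F_k>1$ for all $k$, whatever the $\beta_k$.*

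*If $\eta_k=O(k^{-p})$ with $p>2$, the same failure occurs for $F(x)=1+\varepsilon x^m$, where $m\ge1+p/(p-2)$ is odd and $\varepsilon>0$ is small enough.*

*Proof* Take a summable sequence $e_k\ge\sqrt{\eta_k}$ and put

$$P=2\exp\Big(\sum_ke_k^2\Big),\qquad A=\frac{\beta_{\max}P}{\sqrt\alpha},\qquad B_k=4A\sum_{i\ge k}e_i.$$

Let $F(x)=1+\int_0^xg$, where $g$ is smooth, even, nondecreasing on $[0,\infty)$ and vanishes exactly at $0$. Such an $F$ is strictly increasing and has a zero. We require:

- (a) $F(B_0+1)\le2$, and $Ag(B_k)\le e_k$ for all $k$;
- (b) $4A^2g'\le1$ on an interval $[0,S]$ with $S\ge\beta_{\max}P$ and $F(S)\ge P$.

Lemma 4 provides a bounded $g$ with these properties. For the second claim take $e_k$ proportional to $(k+1)^{-p/2}$, $g(x)=\varepsilon mx^{m-1}$ and $S=(P/\varepsilon)^{1/m}$. Then $B_k^{m-1}=O(e_k)$, and $g'=O(\varepsilon^{2/m})$ on $[0,S]$. So (a) and (b) hold for small $\varepsilon$.

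Let $x_0\in[B_0,B_0+1]$. We prove by induction that $x_k\ge B_k$, which implies $F_k>1$. If this holds at $k$, then $F_k\le P$ by Lemma 1, and so $x_k\le S$. We need only consider a step to the left, of length $r=\lambda_k|\beta_k|F_k\le S$. By (5),

$$\alpha\lambda_k^2\le\eta_k+\frac{F(x_k)-F(x_k-r)}{F_k}\le e_k^2+r\big(g(x_k)+g(r)\big).$$

Since $r^2\le A^2\alpha\lambda_k^2$ and $A^2g(r)\le r/4$, we get $\frac34r^2\le A^2e_k^2+A^2rg(x_k)$. Hence $r\le2Ae_k+2A^2g(x_k)$. The function $x-2A^2g(x)$ increases on $[0,S]$, so

$$x_{k+1}\ge B_k-2A^2g(B_k)-2Ae_k\ge B_k-4Ae_k=B_{k+1}.\qquad\square$$

The construction uses only a majorant of the tolerances, and $|F_0|\le2$. It therefore applies, with $m=3$, to the choice $\eta_k=0.99^k(100+\|F_0\|^2)$ of [12].

The second example shows that reversed trials cannot be allowed in Theorem 1, nor arbitrary positive coefficients in Theorem 2.

**Theorem 4** *The map*

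$$F(s,w)=\big(1-2w+\tfrac13s^3,\ \ 2s-s^2+w\big)$$

*is strictly monotone and norm-coercive, and it has a zero. Let $\sigma=1/2$ and $\beta_{\max}\ge4$, and let $\{\eta_k\}$ be any sequence satisfying (3). If $\beta_{\min}$ is small enough, there are $x_0$ and $\beta_k\in[\beta_{\min},\beta_{\max}]$ for which SRAND2 gives $\inf_k\|F_k\|>0$.*

*Proof* Write $F=(F^1,F^2)$. We have $v^TJv=(sv_1-v_2)^2$. This cannot vanish identically on a segment of direction $v\ne0$, so $F$ is strictly monotone. Norm-coercivity and the existence of a zero follow from $F^1+2F^2=(11+(s-2)^3)/3$.

*Local estimates.* Near the origin put

$$\zeta=F^2-sF^1,\qquad \phi(x,t)=\frac{\|F(x+tF(x))\|}{\|F(x)\|}-1,\qquad a(x)=\partial_t\phi(x,0)=\frac{\zeta(x)^2}{\|F(x)\|^2}.$$

Condition (5) reads $\phi(x_k,\pm\lambda\beta_k)\le\eta_k-\alpha\lambda^2$. At the origin, $F=(1,0)$, $\zeta=0$ and $\langle\nabla\zeta,F\rangle=1$. Moreover,

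$$(1+\phi(0,t))^2=1+t^2\big(4-\tfrac{10}3t+t^2+\tfrac19t^4\big).$$

Thus $\phi(0,t)>0$ for $t\ne0$. As $(x,t)\to0$, Taylor expansion gives

$$\phi(x,t)=a(x)t+(2+o(1))t^2,\qquad \phi(x,t)-\phi(x,-t)=2t\big(a(x)-(\tfrac53+o(1))t^2\big).$$

By the flow-box theorem, there is a smooth function $I$ near the origin with $I(0)=0$, $\nabla I(0)\ne0$ and $\langle\nabla I,F\rangle\equiv0$. The gradients of $I$ and $\zeta$ are independent at the origin. Fix a closed ball $B$ about the origin on which $F\ne0$ and on which $I$ and $\zeta$ have no other common zero.

We can now choose $t_0\le1/80$, an open neighbourhood $U$ of the origin, and $K,\varepsilon>0$ with the following properties. For $x\in U$ and $0<t\le t_0$, the points $x\pm tF(x)$ lie in $B$, and

- (a) $|\phi(x,\pm t)\mp a(x)t-2t^2|\le t^2/10$, with $0\le a(x)\le2\zeta(x)^2$;
- (b) $\phi(x,t)<\phi(x,-t)$ if $|\zeta(x)|\le1.2t$, and $\phi(x,t)>\phi(x,-t)$ if $|\zeta(x)|\ge2t$;
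- (c) $|\zeta(x\pm tF(x))-\zeta(x)\mp t|\le t/10$ and $|I(x\pm tF(x))-I(x)|\le Kt^2$.

In addition,

- (d) $\phi(x,\pm t)\ge\varepsilon$ for $x\in U$ and $t_0/4\le t\le4$.

From (a) we obtain

$$1.8t^2\le\phi(x,\pm t)\le2.2t^2\quad\text{if }x\in U,\ |\zeta(x)|\le2t,\ t\le t_0.\tag{13}$$

*Choice of the coefficient.* Suppose that $x_k\in U$, $\zeta_k:=\zeta(x_k)\ge0$ and $\eta_k<\varepsilon$. We claim that some $\beta_k\in[1,4]$ gives $\zeta_{k+1}\ge0$.

Try $\beta_k=1$, and let $\lambda$ be the accepted value. By (d), $\lambda<t_0/4$. If the new point has $\zeta<0$, then (c) shows that the step is forward and $\zeta_k\le1.1\lambda$. By (b), (13) and the rejection of $2\lambda$,

$$\phi(x_k,\lambda)<\phi(x_k,-\lambda)\le\eta_k-\alpha\lambda^2<13\lambda^2<\phi(x_k,4\lambda).$$

So there is $\beta\in(1,4)$ with $\phi(x_k,\lambda\beta)=\eta_k-\alpha\lambda^2$. Take $\beta_k=\beta$ instead. All trials with parameter at least $2\lambda$ are rejected, by (13) and (d). At $\lambda$, the forward trial is rejected by (b) and the reversed trial is accepted. By (c), $\zeta_{k+1}>0$, which proves the claim.

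*Confinement.* Let $W=|I|+2K|\zeta|^3$, and let $t=\lambda_k\beta_k$ for the step just chosen.

If the step is forward, (a) gives $1.9t^2\le\eta_k+2t\zeta_k^2$, and (c) gives $\zeta_k^3-\zeta_{k+1}^3\ge0.9t\zeta_k^2$. Hence $t^2\le\eta_k+2(\zeta_k^3-\zeta_{k+1}^3)$. If the step is reversed, (b) gives $\zeta_k<2t$, so that $t^2\le\eta_k$ and $\zeta_{k+1}\le3.1t$. In both cases,

$$W(x_{k+1})\le W(x_k)+C\eta_k.$$

Choose $\omega>0$ with $\{x\in B:W(x)<2\omega\}\subset U$. Choose $k_0$ so that $\sum_{k\ge k_0}\eta_k<\min\{\varepsilon,\omega/C\}$. Take $x_0\in U$ with $\zeta(x_0)>0$ and $W(x_0)<\omega$, and use $\beta_k=\beta_{\min}$ for $k<k_0$. If $\beta_{\min}$ is small enough, $x_{k_0}$ satisfies the same three open conditions. By induction, all later iterates stay in $U$. □

The last example shows that the exponent in Theorem 1(iii) is exact. Its parameter range contains the values $\sigma=1/2$ and $\alpha=10^{-4}$ of [12].

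**Theorem 5** *Let $\sigma=1/2$, $\alpha\le1/8$, $\nu<1/2$ and $\theta=(1-\nu)/(2\nu)$. Let $\{\eta_k\}$ satisfy (3) and be nonincreasing, with $\sum_k\eta_k^\theta<\infty$. For any constant choice $\beta_k\equiv\beta>0$, there is a strictly monotone $\nu$-Hölder map on $\mathbb R^2$, with a zero, on which both algorithms converge from some $x_0$ to a point that does not solve (1).*

*Proof* Rescaling $F$, we may take $\beta=1$. By (3), the case $\nu=1/3$ covers all smaller exponents, so let $\nu\ge1/3$. Put

$$\tau=\tfrac1{64},\qquad \gamma=\tau^{\nu/(1-\nu)}\in(\tau,\tfrac18],\qquad \rho=\tau\gamma.$$

Then $\rho^\nu=\gamma$ and $\gamma^{2\theta}=\tau$. We construct a map $F(s,w)=(\psi(s),h(w))$ together with a sequence of iterates, and then check that the algorithms generate this sequence.

*The function $h$.* Let $h$ be odd and continuous, affine on $[\rho,\frac12]$, and such that

$$h(w)=3w-1\ \text{ on }[\tfrac12,1],\qquad h(w)=\tfrac{w+3}2\ \text{ on }[1,\infty),\qquad h(\rho w)=\gamma h(w)\ \text{ for }0\le w\le1.$$

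On $[\rho^{j+1},\rho^j]$ its slopes lie between $\frac12\tau^{-j}$ and $3\tau^{-j}\le3w^{\nu-1}$. So $h$ is strictly increasing and $\nu$-Hölder.

*The steps.* Let $c_0=\tau\rho/32$. Choose $j_*\ge0$ with $c_0\gamma^{2j+2}\ge\tau^{2j}$ for all $j\ge j_*$, and choose $k_0$ with $\eta_{k_0}\le c_0\gamma^{2j_*}$. Set $j_{k_0}=0$. For $k\ge k_0$, let $j_{k+1}=j_k+1$ if $\eta_k\le c_0\gamma^{2j_k+2}$. Otherwise let $j_{k+1}=j_k$, and call $k$ a *waiting* index. Since the tolerances are nonincreasing,

$$\eta_k\le c_0\gamma^{2j_k}\quad\text{for }k\ge k_0.\tag{14}$$

Define $\lambda_k=1$ for $k<k_0$ and $\lambda_k=\tau^{j_k}$ for $k\ge k_0$. At a waiting index we have $j_k\ge j_*$, and therefore $\lambda_k^2\le\eta_k$ and $\lambda_k\le C\eta_k^\theta$. The other indices $k\ge k_0$ contribute at most $\sum_j\tau^j$ to $\sum_k\lambda_k$. Hence $\sum_k\lambda_k<\infty$ and $j_k\to\infty$.

*The second coordinate.* For $k\ge k_0$ put

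$$v_k=\sum_{i\ge k}2^{k-i-1}\rho^{\,j_i-j_k}\in(\tfrac12,1],\qquad w_k=(-1)^{k-k_0}\rho^{\,j_k}v_k.$$

Then $2v_k-1=\rho^{\,j_{k+1}-j_k}v_{k+1}\ge\rho/2$. For $k<k_0$ define $w_k=2w_{k+1}+3$ backwards. In both ranges, $w_{k+1}=w_k-\lambda_kh(w_k)$ and $|w_{k+1}|\le|w_k|$.

*The first coordinate.* Let $R_k=\sum_{i\ge k}\lambda_i$ and $\psi(s)=\frac14+\int_0^sg$. By Lemma 4, choose $g$ so that $|g'|\le\alpha$, $g(R_k)\le\alpha\lambda_k$ and $\psi(R_0)\le\frac12$. Then $F$ is strictly monotone and has a zero.

The image of $[0,R_k]$ under $s\mapsto s-\lambda_k\psi(s)$ contains $[0,R_{k+1}]$. By compactness, there is a sequence $s_k\in[0,R_k]$ with $s_{k+1}=s_k-\lambda_k\psi(s_k)$. The points $x_k=(s_k,w_k)$ tend to the origin, where $F=(\frac14,0)$.

*The forward trial at $\lambda_k$ satisfies (5).* At a waiting index, $\|F_{k+1}\|\le\|F_k\|$ and $\alpha\lambda_k^2\le\eta_k$. At any other index, $|h(w_{k+1})|\le|h(w_k)|/2$ and $|h(w_k)|\ge\lambda_k/2\ge\lambda_k\psi(s_k)$. Therefore

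$$\|F_{k+1}\|^2\le\|F_k\|^2-\tfrac34h(w_k)^2\le(1-\tfrac38\lambda_k^2)\|F_k\|^2\le(1-\alpha\lambda_k^2)^2\|F_k\|^2.$$

*All longer trials are rejected.* Let $k\ge k_0$, $j=j_k$ and $2\lambda_k\le\lambda\le1$. The forward trial $(s,w)$ satisfies

$$|w|\ge\rho^j(5v_k-2)\ge|w_k|+\rho^{j+1}.$$

The slopes of $h$ on $[0,2\rho^j]$ are at least $\frac12\tau^{1-j}$, and $|h(w_k)|\ge\gamma^j/2$. Hence $h(w)^2\ge h(w_k)^2+16c_0\gamma^{2j}$. Also,

$$\psi(s)\ge\big(1-\lambda\max\{g(s_k),g(\lambda)\}\big)\psi(s_k)\ge(1-\alpha\lambda^2)\psi(s_k).$$

Using (14), $\eta_k\le1$ and $\|F_k\|^2\le5$, we conclude that

$$\|F(s,w)\|^2\ge(1-\alpha\lambda^2)^2\|F_k\|^2+16\eta_k>(1+\eta_k-\alpha\lambda^2)^2\|F_k\|^2.$$

The reversed trial obeys the same lower bounds on $|w|$ and $\psi(s)$, so it is rejected as well. □

We collect the resulting characterizations. Here "solves" means that the algorithm reaches or converges to the solution from every starting point.

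**Corollary 1**

- *(a) Let $\eta_k=c(k+1)^{-p}$ with $p>1$. SRAND2 with BB1, BB2 or ALT solves all analytic, norm-coercive, strictly monotone systems if and only if $p\le2$.*
- *(b) Let $\nu>1/2$. SRAND2-F, with any given coefficient rule, solves all solvable strictly monotone $\nu$-Hölder systems if and only if $\sum_k\sqrt{\eta_k}=\infty$. The same holds for $C^\infty$ systems.*
- *(c) Let $\nu<1/2$, $\sigma=1/2$ and $\alpha\le1/8$, and let $\{\eta_k\}$ be nonincreasing. SRAND2-F solves all solvable strictly monotone $\nu$-Hölder systems, for all admissible coefficients, if and only if $\sum_k\eta_k^{(1-\nu)/(2\nu)}=\infty$. This is compatible with (3) only when $\nu>1/3$.*

*Proof* Condition (9) holds for $p\le2$, so (a) follows from Theorems 2 and 3. Item (b) follows from Theorems 1 and 3, and item (c) from Theorems 1 and 5. □

**Remark 2** The term $\lambda^2$, which distinguishes SRAND2 from the method PAND-SR of [11], cannot be replaced by $\lambda$ in these results. With $\lambda$, the summation in Lemma 1 keeps the iterates within distance $C\|F_0\|$ of $x_0$, with $C$ independent of $F$ [11]. For any fixed tolerances, the equation $\varepsilon x=0$ is then not solved from $x_0\ne0$ when $\varepsilon<1/C$.

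## 5 Conclusions and outlook

The tolerances of an approximate norm descent linesearch also determine how far the iterates can travel where $\|F\|$ is almost constant. For smooth maps this distance is governed by $\sum_k\sqrt{\eta_k}$. Geometric tolerances make it finite and can cause failure on strictly monotone systems. The choice $\eta_k=c(k+1)^{-p}$ with $1<p\le2$ restores global convergence of SRAND2 on analytic norm-coercive systems, and of SRAND2-F for all Hölder exponents above $1/2$.

Three points remain open. At $\nu=1/2$, the sufficient condition of Theorem 1 differs from the necessary condition of Theorem 3 by a factor $\log^3k$. We have not proved Theorem 2 without analyticity. Finally, our results are asymptotic and assume exact arithmetic, so the practical effect of slower tolerances is still to be assessed.
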